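# A One-Pass Backfit Estimator for a Truncated Sample with Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

KEY WORDS: truncated regression, backfit, mean residual life, oracle inequality

**Abstract**

The backfit estimator of Levy (1999) smooths a truncated sample and then removes the truncation bias with a parametric model for the errors. We ask what that model contributes. Suppose the regression function is bounded, and the errors are independent of the regressors, with a positive, locally Lipschitz density and a mean residual life whose derivative is negative. When the parametric likelihood step is replaced by the product-limit estimator, the population backfit equation becomes triangular, and its only solutions are the true function plus a constant. This leads to an estimator computed in one pass through the data. It accepts any first-stage smoother which is fitted on a separate sample and is uniformly accurate at a logarithmic rate. The level of the regression function is not estimated. Apart from the level, the root mean squared error is at most that of the backfit which knows the error distribution exactly, with leading constant one, plus a second-order term and a term of order $n^{-1/2}\log n$. By contrast, with correctly specified logistic errors and severe truncation, the population parametric backfit has a spurious solution and is repelled by the truth.

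## 1 Introduction

Let a response be generated by

$$y=g(\mathbf x)+\epsilon, \tag{1.1}$$

where $\epsilon$ has distribution $F$ and is independent of $\mathbf x$, and let $(y,\mathbf x)$ be recorded only when $y>0$. A smoother $\hat r$ applied to the recorded data estimates $r=m(g)$, where the link $m$ is determined by $F$. Levy (1999) places $F$ in a parametric family and alternates between inverting the link and fitting the parameter to the residuals by maximum likelihood.

The best information such a family could supply is $F$ itself, which gives the *oracle backfit* $\tilde g=m^{-1}(\hat r)$. This is the known-variance benchmark of Levy's simulations. Can we do as well from the same $\hat r$, with no error family and no knowledge of how $\hat r$ was made?

The level of $g$ must be given up, since the normalization $\mathbb E\epsilon=0$ involves a part of $F$ which is never seen. For the rest of $g$ the answer is yes. Under conditions A1–A3 below, and for any $\hat r$ whose uniform error is a sufficiently small multiple of $1/\log n$, a single pass through $n$ fresh observations gives $\hat g$ such that, with high probability,

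$$\min_{c\in\mathbb R}\|\hat g-g-c\|_2\le\|\tilde g-g\|_2+C\Big(\|\tilde g-g\|_4^2+\frac{\log n}{\sqrt n}\Big). \tag{1.2}$$

The norms refer to the regressors of the *untruncated* population. No smoothness of $g$ is needed, the regressors may be of any type or dimension, and the error of $\hat r$ may be bias or noise.

Several methods for unknown $F$ precede ours. For linear $g$, Tsui et al. (1988) alternate between the regression and the product-limit estimator of Lynden-Bell (1971), in the manner of Buckley and James (1979). For non-parametric $g$, Lewbel and Linton (2002) recover the link from a second smoothing and its derivative, which requires continuous variation in the regressors. Chen (2010) allows discrete regressors, proves identification under a non-periodicity condition on the hazard which is weaker than our monotonicity condition, and gives an asymptotically normal estimator. Identification up to level is therefore known. Linton et al. (2011) prove a pointwise oracle property in a multiplicative model with filtered data, using kernel hazard estimates and a consistent pilot for $g$. Park et al. (2008) relax the error model by local likelihood.

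Each of these non-parametric results concerns a particular smoother under smoothness conditions. To our knowledge, (1.2) is the first comparison with the known-$F$ estimator which holds for an arbitrary first stage.

Section 2 solves the backfit equation and describes the estimator. Section 3 gives the oracle inequalities. Section 4 shows that the parametric backfit can fail under the same assumptions, and section 5 concludes.

## 2 A One-Pass Estimator

Write $\bar F=1-F$, and let $e(t)=\mathbb E(\epsilon-t\mid\epsilon>t)$ be the mean residual life. With $a=-g$, a unit is recorded when $\epsilon>a(\mathbf x)$, so that

$$r(\mathbf x)=\mathbb E(y\mid \mathbf x,y>0)=e(a(\mathbf x)),\qquad m(u)=e(-u).$$

We maintain three conditions.

**A1:** $\mathbf x$ has distribution $H$ on a measurable space, and $g$ is measurable with $\sup|g|<M$.

**A2:** $\epsilon$ is independent of $\mathbf x$, has a finite mean, and has a positive, locally Lipschitz density $f$.

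**A3:** $e'(t)<0$ for all $t$.

Since $e'=ef/\bar F-1$, **A3** is Levy's invertibility condition A5iv imposed on the whole line. It holds whenever the hazard is strictly increasing, as for normal and logistic errors. The recorded regressors have distribution $Q$, where

$$w=\frac{dH}{dQ}=\frac{\pi}{\bar F(a)},\qquad \pi=\mathbb E_H\bar F(a),$$

and $w$ is bounded above and away from zero. The norms $\|\cdot\|_2$, $\|\cdot\|_4$ and the standard deviation $\mathrm{sd}(\phi)=\min_c\|\phi-c\|_2$ are taken under $H$. The supremum norm is $\|\cdot\|_\infty$.

Let $-b$ be a bounded candidate for $g$, with error $D=b-a$. Its residual $y+b=\epsilon+D$ is seen only when it exceeds $b$, so $b$ acts as an entry time. For $t>t_0=\operatorname{ess\,inf}b$, the population product-limit fit to these residuals has hazard and mean residual life

$$\lambda_b(t)=\frac{\mathbb E_H[f(t-D);\,b\le t]}{\mathbb E_H[\bar F(t-D);\,b\le t]},\qquad e_b(t)=\int_t^\infty\exp\Big(-\int_t^s\lambda_b\Big)ds .$$

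The integral is finite because $\epsilon$ has a finite mean. As $\lambda_b$ is bounded on bounded sets, $e_b$ is locally Lipschitz on $[t_0,\infty)$. The candidate is a fixed point of the backfit when

$$e_b(b(\mathbf x))=r(\mathbf x)\quad\text{almost surely}. \tag{2.1}$$

**Theorem 1** *Given* **A1–A3**, *every bounded solution of (2.1) satisfies*

$$e_b(t)=\mathbb E(y+b-t\mid b\le t<y+b),\qquad t>t_0. \tag{2.2}$$

*A bounded $b$ solves (2.1) if and only if $b+g$ is almost surely constant.*

proof: If $D$ is constant then $e_b=e(\cdot-D)$, and (2.1) holds. Conversely, let $b$ be a solution and put

$$\Delta_{\mathbf x}(t)=\bar F(t-D)\{e(t-D)-e_b(t)\}.$$

By (2.1), $\Delta_{\mathbf x}(b)=0$. From $(\bar Fe)'=-\bar F$ and $e_b'=\lambda_be_b-1$ we get, for almost every $t$,

$$\Delta_{\mathbf x}'(t)=e_b(t)\{f(t-D)-\lambda_b(t)\bar F(t-D)\}.$$

Fubini's theorem and the definition of $\lambda_b$ now give

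$$\mathbb E_H[\Delta_{\mathbf x}(t);\,b\le t]=\int_{t_0}^t\mathbb E_H[\Delta'_{\mathbf x}(s);\,b\le s]\,ds=0, \tag{2.3}$$

which is (2.2).

Let $t_1=\operatorname{ess\,sup}b$. If $t_1=t_0$, then $b$ is constant and so, by (2.1), is $a$. Otherwise (2.3) shows that $e_b(t)$ is an average of values of $e$ on a fixed compact interval for $t\in(t_0,t_1]$. Hence $c(t)=t-e^{-1}(e_b(t))$ is well defined and continuous on $[t_0,t_1]$, and (2.1) says that $D=c(b)$.

Suppose $c$ is not constant. Then one of its extreme values, say the maximum, differs from $c(t_0)$. Let $t>t_0$ be the first point where it is attained. On $\{b\le t\}$ we have $e(t-D)\le e(t-c(t))=e_b(t)$, with strict inequality on $\{b<t\}$. This set has positive probability, which contradicts (2.3). □

The right side of (2.2) is a plain average over units which have entered by time $t$. Units enter in decreasing order of $r$, so the system is triangular and can be solved by forward substitution.

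Let $\hat r>0$ be a first-stage estimate, computed independently of $n$ iid recorded pairs. Order all regressor values by decreasing $\hat r$. Ties are broken by an independent uniform variable, which we treat as a coordinate of $\mathbf x$.

**Algorithm for the One-Pass Backfit**

- *Step 1:* Label the sample in this order, so that $\hat r_1\ge\dots\ge\hat r_n$, where $\hat r_i=\hat r(\mathbf x_i)$.
- *Step 2:* Set $b_0=b_1=\dots=b_{n_0}=0$. The default is $n_0=\lceil\log^2n\rceil$.
- *Step 3:* For $i=n_0+1,\dots,n$, let $b_i$ be the smallest $t\ge b_{i-1}$ with
$$\Gamma_i(t)=\sum_{j<i}(y_j+b_j-t-\hat r_i)\,1(y_j+b_j>t)\le0 .$$
- *Step 4:* Put $\hat g(\mathbf x)=-b_i$, where $i$ is the number of sample points which precede or equal $\mathbf x$.

Step 3 advances $t$ until the average excess of the earlier residuals over $t$ has fallen to $\hat r_i$. The function $\Gamma_i$ is right-continuous, jumps only upward, and vanishes for large $t$. So $b_i$ exists, and

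$$\Gamma_i(b_i)\le0,\quad\text{with equality if }b_i>b_{i-1}. \tag{2.4}$$

Because $t$ never moves back, each residual leaves the sum at most once. With a heap, the pass takes $O(n\log n)$ operations.

## 3 Comparison with the Oracle

We condition on the first stage, so that $\hat r$ and $\tilde g=m^{-1}(\hat r)$ are fixed functions.

**Theorem 2** *Given* **A1–A3**, *there are positive constants $\delta_0$ and $C$, depending only on $F$ and $M$, with the following property. Let $n\ge C$ and $\log^2n\le n_0<n$. Let $\hat r$ be measurable with values in $m([-M,M])$, and suppose that*

$$\text{(i)}\ \ \|\tilde g-g\|_\infty\le\frac{\delta_0}{\log n}\qquad\text{or}\qquad\text{(ii)}\ \ \|\tilde g-g\|_2\le\delta_0\sqrt{\frac{n_0}n}.$$

*Then, with probability at least $1-C/n$,*

$$\mathrm{sd}(\hat g-g)\le\|\tilde g-g\|_2+C\Big(\|\tilde g-g\|_4^2+\sqrt{\frac{n_0}{n}}\Big). \tag{3.1}$$

The proof occupies the appendix. One might expect mistakes to accumulate, since each $b_i$ is built on all the earlier ones. To first order, however, the error at step $i$ is the oracle's error there plus a weighted mean of the earlier errors. The oracle's errors are thus the recursive residuals of ours, and recursive residuals preserve the sum of squares about the mean (Brown et al. (1975)). Lemma 1 shows that the constraint $b_i\ge b_{i-1}$ can only lower that sum.

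Case (i) with the default $n_0$ gives (1.2). Since $\|\tilde g-g\|_4^2\le\|\tilde g-g\|_\infty\|\tilde g-g\|_2$, the middle term is then of smaller order than the first. Case (ii) needs no uniform consistency. If $\|\hat r-r\|_2\le\rho$ and $n_0$ is a large enough multiple of $n\rho^2+\log^2n$, it gives $\mathrm{sd}(\hat g-g)=O(\rho+n^{-1/2}\log n)$.

No transformation of $\hat r$ can improve the leading constant in general. If $\mathbb E_H(g\mid\hat r)=\tilde g$, then every function $\phi$ of $\hat r$ and the tie-breaker has $\mathrm{sd}(\phi-g)\ge\|\tilde g-g\|_2$.

Inequality (3.1) charges the oracle for its error in level, while excusing ours. A simple recentering removes this asymmetry. Let $\delta=\log^{-2}n$, and divide the regressor space into the bins $\{k\delta\le\hat r<(k+1)\delta\}$. On one more independent sample of size $n$, let $\hat\beta(\mathbf x)$ be the mean of $y-\hat r$ in the bin of $\mathbf x$, clipped to $[-\delta,\delta]$. Set it to zero if the bin is empty.

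**Theorem 3** *Given* **A1–A3** *and $\|\hat r-r\|_\infty=o_p(\log^{-2}n)$, let $\hat g$ be the one-pass backfit computed from $\hat r+\hat\beta$ with the default $n_0$. Then, with $\tilde g=m^{-1}(\hat r)$,*

$$\mathrm{sd}(\hat g-g)\le\mathrm{sd}(\tilde g-g)+O_p\Big(\frac{\|\tilde g-g\|_2}{\log^2n}+\frac{\log n}{\sqrt n}\Big).$$

proof: Condition on a first stage for which $\zeta=r-\hat r$ has $\|\zeta\|_\infty\le\delta$. Put $\xi=g-\tilde g$ and $g^*=m^{-1}(\hat r+\hat\beta)$. For large $n$, both $\tilde g$ and $g^*$ take values in $[-M,M]$.

Let $\beta$ be the $Q$-mean of $\zeta$ within bins. Since $|\beta|\le\delta$, clipping does not increase $|\hat\beta-\beta|$. The conditional variance of $y$ is bounded (see the proof of lemma 2). A bin of mass $p$ with count $N_k$ has $p\,\mathbb E[N_k^{-1};N_k>0]\le2/n$ and $p\,P(N_k=0)\le1/n$. There are $O(1/\delta)$ bins, so $\|\hat\beta-\beta\|_2=O_p(n^{-1/2}\log n)$.

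On bin $k$, the functions $g,\tilde g,g^*$ lie in one interval of length $O(\delta)$. There $w$ and $m'$ equal constants $w_k$ and $m_k$ up to factors $1+O(\delta)$. Hence

$$\zeta=m_k\xi\,(1+O(\delta)),\qquad\zeta-\hat\beta=m_k(g-g^*)(1+O(\delta)).$$

The norm $(\sum_kw_k\mathbb E_Q[\phi^2;\text{bin }k])^{1/2}$ equals $\|\phi\|_2$ up to the same factor. In this norm, subtracting bin means is an orthogonal projection which annihilates constants. Applying it to $\zeta/m_k-\mathbb E_H\xi$ gives

$$\|g^*-g\|_2\le\mathrm{sd}(\xi)+C\delta\|\xi\|_2+C\|\hat\beta-\beta\|_2 .$$

Finally, $\|g^*-g\|_\infty\le C\delta$. So case (i) of theorem 2 applies to $\hat r+\hat\beta$, with $\|g^*-g\|_4^2\le C\delta\|g^*-g\|_2$. □

Given $N$ observations in all, we may take $n=\lfloor N/\log N\rfloor$ and leave all but a vanishing fraction of the data to the first stage. The cost of not knowing $F$ is then of smaller order than $\|\tilde g-g\|_2$ whenever the latter is of larger order than $N^{-1/2}\log^{3/2}N$. This includes all the usual rates $N^{-s/(2s+d)}$.

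## 4 Spurious Solutions under a Parametric Family

Levy treats spurious solutions by assuming a rank condition. Theorem 1 needs no such condition, and we now show that its parametric counterpart is false without one. Pesendorfer and Schmidt-Dengler (2010) found a failure of the same kind for an iterative estimator of dynamic games.

Let $F$ be standard logistic, and use its scale family with true value $\sigma=1$. In the population, one iteration of the parametric backfit takes $\sigma$, solves $\sigma e(-g_\sigma/\sigma)=r$ for $g_\sigma$, and returns the scale which maximizes the expected truncated log-likelihood with $g_\sigma$ held fixed. Here $e$ has range $(1,\infty)$, so the iteration is defined for $0<\sigma<\inf r$, and $\inf r>1$.

**Theorem 4** *Given* **A1**, *independent standard logistic errors and $\sup g<-3$, the iteration moves every $\sigma\neq1$ in a neighborhood of $1$ further from $1$. It also has a fixed point $\sigma_0<1$. Unless $g(\mathbf x)$ is concentrated on finitely many values, $g_{\sigma_0}-g$ is not constant.*

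proof: In the inverse scale $\tau$, the log-likelihood at location $u$ is

$$\log\tau+\log f(\tau(y-u))-\log\bar F(-\tau u).$$

Since $f$ is log-concave, $(-\log\bar F)''=f$ and $t^2f(t)<1$, this is strictly concave in $\tau$. Its expectation tends to $-\infty$ at both ends. So the iteration raises, fixes or lowers $\sigma$ according to the sign of the expected scale score at $\sigma$.

Put $\chi(t)=-tf'(t)/f(t)=t\tanh(t/2)$ and $\alpha=-g_\sigma/\sigma$. Then $e(\alpha)=r/\sigma$, so $\alpha-a$ has the sign of $\sigma-1$. Let $Z_\alpha$ have the law of $(\epsilon-\alpha)/e(\alpha)$ given $\epsilon>\alpha$. It has mean one, and $y/r$ is distributed as $Z_a$. The expected score for $\log\sigma$, given $\mathbf x$, is

$$\psi=\mathbb E\chi(\alpha+y/\sigma)-1-\alpha F(\alpha)=\mathbb E\chi(\alpha+e(\alpha)Z_a)-\mathbb E\chi(\alpha+e(\alpha)Z_\alpha).$$

Taylor's formula turns this into

$$\psi=e(\alpha)^2\int_0^\infty\chi''(\alpha+e(\alpha)z)\,\{\mathbb E(Z_a-z)_+-\mathbb E(Z_\alpha-z)_+\}\,dz. \tag{4.1}$$

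For $t\ge3$ we have

$$\chi''(t)=\operatorname{sech}^2(t/2)\{1-\tfrac t2\tanh(t/2)\}<0,\qquad e''(t)=\sum_{k\ge1}(-1)^{k-1}\frac k{k+1}\exp(-kt)>0 .$$

With $t=\alpha+e(\alpha)z$, we also have $\mathbb E(Z_\alpha-z)_+=\exp(-\int_\alpha^t ds/e(s))$. Therefore, for $\alpha\ge3$ and $z>0$,

$$\frac{\partial}{\partial\alpha}\log\mathbb E(Z_\alpha-z)_+=\frac{e(t)-e(\alpha)-e'(\alpha)(t-\alpha)}{e(\alpha)e(t)}>0.$$

For $\sigma$ near $1$, $\alpha\ge3$ at every $\mathbf x$, and (4.1) shows that $\psi$ has the sign of $\sigma-1$. This proves the first claim.

As $\sigma\to0$, we have $\alpha\to-\infty$ uniformly and $g_\sigma\to r$. Then $\alpha F(\alpha)\to0$, while $\mathbb E\chi((y-g_\sigma)/\sigma)\to\infty$ by Fatou's lemma. Thus the continuous function $\sigma\mapsto\mathbb E_Q\psi$ is positive near $0$ and negative just below $1$, and it has a zero $\sigma_0<1$.

If $g_{\sigma_0}=g+c$ at infinitely many values of $g$, analyticity gives $\sigma_0e((t-c)/\sigma_0)=e(t)$ for all $t$. Letting $t\to\infty$ gives $\sigma_0=1$, a contradiction. □

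The hypothesis means that over 95% of the population is truncated. Theorems 1–3 apply to the same model.

## 5 Conclusion and Extensions

For a bounded regression function, and under essentially the condition that makes the link invertible, the backfit can dispense with its error family. What is lost is the level of $g$. The shape of $g$ is estimated, to first order, at least as accurately as by inverting the same uniformly accurate smooth with the true link. The iteration and its spurious solutions disappear as well.

Our comparison is with the oracle backfit, which need not be efficient when the errors are not normal. The constant $C$ in the remainder grows as $e'$ approaches zero or $M$ increases, and we have not studied its practical size by simulation. Pointwise limit theory, unbounded $g$, and the use of one sample for both stages remain open.

## Appendix

Put $\ell=\log n$, $B=2M+1$ and $I=[-M,3M+1]$. The letter $C$ denotes constants which depend only on $F$ and $M$. On $I$, the functions $\bar F$ and $-e'$ are bounded away from zero, and $f$ and $e'$ are Lipschitz. Thus

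$$|s-s'|+|e'(s)-e'(s')|\le C|e(s)-e(s')|,\qquad s,s'\in I. \tag{A.1}$$

Let $\tilde a=-\tilde g$ and $\xi=\tilde a-a$. Then $\hat r=e(\tilde a)$ and $|\hat r-r|\le|\xi|$. A subscript $j$ on a function of $\mathbf x$ denotes its value at $\mathbf x_j$, and $D_j=b_j-a_j$. We use Hardy's inequality, which says that taking running averages, of a sequence or of a function on $(0,1)$, multiplies the $L^2$ norm by at most $2$ (Hardy et al. (1952), theorems 326 and 327).

Theorem 2 rests on three lemmas. Identity (A.2) in the first is the continuous form of the recursive residual identity; compare Efron and Johnstone (1990).

**Lemma 1** *Let $T$ be uniform on $(0,1)$, $\xi$ a bounded random variable, and $c$ a right-continuous step function with finitely many jumps. Put $D=c(T)+\xi$ and $Z(v)=\mathbb E[c(v)-D;\,T\le v]$. Let $K\ge0$ be nondecreasing and absolutely continuous. Suppose $Z\ge-K$ everywhere, and $Z(v)\le K(v)$ at every $v$ where $c$ jumps upward. Then*

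$$\mathrm{sd}(D)\le\|\xi\|_2+\|K(T)/T\|_2 .$$

proof: Let $\mu(v)=\mathbb E(D\mid T\le v)$, so that $Z(v)/v=c(v)-\mu(v)$. The function $\mathbb E[D^2;T\le v]-v\mu(v)^2$ has derivative $\mathbb E[(D-\mu(v))^2\mid T=v]$. Integrating,

$$\mathrm{sd}(D)=\|D-\mu(T)\|_2=\|\xi+Z(T)/T\|_2. \tag{A.2}$$

Put $\bar\xi(v)=\mathbb E(\xi\mid T=v)$, $Y=(Z-K)_+$ and $q(v)=Y(v)/v$. The jumps of $Z$ are $v$ times those of $c$, so by hypothesis $Y$ never jumps upward. Between jumps $Z'=-\bar\xi$ and $K'\ge0$, so that almost everywhere

$$(Y^2/v)'\le-2\bar\xi q-q^2 .$$

Also $Y^2/v\to0$ as $v\to0$, because $Z(v)=O(v)$. Hence $\int_0^1(2\bar\xi q+q^2)\,dv\le0$, which says that $\|\xi+q(T)\|_2\le\|\xi\|_2$. Since $|Z-Y|\le K$, the result follows from (A.2). □

Let $T(\mathbf x)$ be the $H$-probability of preceding $\mathbf x$ in our ordering. It is uniform under $H$, and almost surely $T_1<\dots<T_n$. Set $T_0=0$ and $T_{n+1}=1$. For $j<i$ and $b_{i-1}\le t\le B$, define

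$$\omega_j(t)=\frac{\bar F(t-D_j)}{\bar F(a_j)},\quad\eta_j(t)=e(t-D_j),\quad R_i=\sum_{j<i}\omega_j,\quad\bar\eta_i=\frac1{R_i}\sum_{j<i}\omega_j\eta_j .$$

Here $t-D_j=a_j+t-b_j\in I$. So $C^{-1}\le\omega_j\le1$, and $\log\omega_j$ is Lipschitz in $t$. At entry, $\omega_j(b_j)=1$ and $\eta_j(b_j)=r_j$.

**Lemma 2** *In the setting of theorem 2, the following hold together with probability at least $1-C/n$.*

*(a) For all $i>n_0$ and $b_{i-1}\le t\le B$,*

$$\Big|\frac{\Gamma_i(t)}{R_i(t)}-\{\bar\eta_i(t)-\hat r_i\}\Big|\le\nu_i:=C\sqrt{\ell/i}.$$

*(b) For $\phi\in\{1,w,wa,\xi^2\}$ and all $v\in[0,1]$,*

$$\Big|\sum_{T_j\le v}\phi_j-n\mathbb E_Q[\phi;\,T\le v]\Big|\le C(\sqrt{nv\ell}+\ell).$$

*(c) $\sum_j\xi_j^2\le C(n\|\xi\|_2^2+\ell)$ and $\max_i(T_{i+1}-T_i)\le C\ell/n$.*

proof: For a recorded response and $z\ge0$,

$$\mathbb E[(y-z)_+\mid\mathbf x]=e(a)\exp\Big(-\int_a^{a+z}\frac{ds}{e(s)}\Big)\le e(-M)\exp(-z/e(-M)).$$

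So $y$ has uniformly exponential tails.

Condition on all the regressors. The ordered responses are independent, and $b_j'=\min(b_j,B)$ depends only on $y_1,\dots,y_{j-1}$. For fixed $t\in[0,B]$, the sums

$$\sum_{j<i}1(y_j+b_j'>t)\qquad\text{and}\qquad\sum_{j<i}(y_j+b_j'-t)_+$$

therefore differ from their compensators by martingales with uniformly sub-exponential increments. By Bernstein's inequality for martingales and a union bound, with probability $1-C/n$ these differences are at most $C(\sqrt{i\ell}+\ell)$ for all $i$ and all $t$ in a grid of mesh $B/n$. The sums are monotone in $t$ and the compensators are $Ci$-Lipschitz, so the bound extends to $[0,B]$. When $b_{i-1}\le t\le B$, we have $b_j'=b_j$ for $j<i$, and the compensators are $R_i$ and $R_i\bar\eta_i$. Dividing by $R_i\ge i/C$ proves (a).

For (b), split $\phi$ into positive and negative parts. Apply Bernstein's inequality at the points $v=k/n$, where the variance is at most $Cnv$, and interpolate by monotonicity.

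The first part of (c) is Bernstein's inequality with $\mathbb E_Q\xi^4\le C\|\xi\|_2^2$. For the second, $T$ has a density bounded below under $Q$. So each interval in a partition with lengths of order $C\ell/n$ is empty with probability at most $n^{-2}$. □

Set $\tilde a_0=-M$, and for $0\le i\le n$ define

$$c_i=b_i-\tilde a_i,\qquad z_i=\sum_{1\le j<i}w_j(c_i-D_j),\qquad X_i=n_0+\sum_{1\le j<i}\xi_j^2 .$$

**Lemma 3** *In the setting of theorem 2, let $\delta_0$ be small enough and $n$ large enough. On the event of lemma 2, $b_n\le B$ and*

$$z_i\ge-C(\sqrt{i\ell}+X_i)\ \text{ for all }i,\qquad z_i\le C(\sqrt{i\ell}+X_i)\ \text{ if }b_i>b_{i-1}.$$

proof: *Step 1: each unit enters near the current mean.* Let $i>n_0$ and $b_i\le B$. By (2.4) and lemma 2(a),

$$\hat r_i-\bar\eta_i(b_i)\ge-\nu_i,\qquad\text{and}\qquad\hat r_i-\bar\eta_i(b_i)\le\nu_i\ \text{ if }b_i>b_{i-1}. \tag{A.3}$$

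Let $k\ge1$ be the first index with $b_k=b_i$. Then

$$R_i(b_i)\{\hat r_i-\bar\eta_i(b_i)\}=R_k(b_k)\{\hat r_i-\bar\eta_k(b_k)\}+\sum_{k\le j<i}(\hat r_i-r_j).$$

If $k=1$, the first term on the right is absent. Otherwise $b_k>b_{k-1}$, and since $\hat r_i\le\hat r_k$, (A.3) bounds that term by $k\nu_k\le i\nu_i$. Each term of the last sum is at most $\hat r_j-r_j\le|\xi_j|$. So $u_i=r_i-\bar\eta_i(b_i)$ satisfies

$$|u_i|\le C\Big(\nu_i+|\xi_i|+\frac1i\sum_{j<i}|\xi_j|\Big). \tag{A.4}$$

*Step 2: two functionals.* For $b_{i-1}\le t\le B$, let

$$S_i(t)=\min_\rho\sum_{j<i}\omega_j(\eta_j-\rho)^2=\frac1{2R_i}\sum_{j,k<i}\omega_j\omega_k(\eta_j-\eta_k)^2,$$

$$\Phi_i(t)=\frac1{R_i}\sum_{j<i}\omega_j\{\eta_j-e(t-M)\}_+ .$$

Each difference $\eta_j(t)-\eta_k(t)$ or $\eta_j(t)-e(t-M)$ keeps its sign as $t$ varies. By (A.1), its derivative is bounded by $C$ times its absolute value. Hence $\exp(-Ct)S_i(t)$ and $\exp(-Ct)\Phi_i(t)$ are nonincreasing in $t$.

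When unit $i$ enters at $b_i\le B$,

$$S_{i+1}(b_i)\le S_i(b_i)+u_i^2,\qquad\Phi_{i+1}(b_i)\le\Phi_i(b_i)+\frac{|u_i|}{R_{i+1}(b_i)} .$$

The first inequality follows by taking $\rho=\bar\eta_i(b_i)$. The second holds because $\{r_i-e(b_i-M)\}_+\le\Phi_i(b_i)+|u_i|$, by Jensen's inequality. At the start, $S_{n_0+1}(0)\le Cn_0$ and $\Phi_{n_0+1}(0)=0$. Since $t$ only moves forward, the growth factors multiply to at most $\exp(CB)$. Thus, for $i>n_0$ and $b_{i-1}\le t\le B$,

$$S_i(t)\le C\Big(n_0+\sum_{n_0<j<i}u_j^2\Big),\qquad\Phi_i(t)\le C\sum_{n_0<j<i}\frac{|u_j|}j. \tag{A.5}$$

*Step 3: the pass stays below $B$.* Put $\Lambda=\sum_j|\xi_j|/\max(j,n_0)$. In case (i), $\Lambda\le(1+\ell)\|\xi\|_\infty\le2\delta_0$. In case (ii), the Cauchy–Schwarz inequality and lemma 2(c) give

$$\Lambda\le\Big(\frac2{n_0}\sum_j\xi_j^2\Big)^{1/2}\le C(\delta_0+\ell^{-1/2}).$$

Suppose $b_{i-1}\le B$. By (A.4) and (A.5), $\Phi_i(B)\le C(\Lambda+\sqrt{\ell/n_0})$. Moreover $\bar\eta_i(B)\le e(M+1)+\Phi_i(B)$ and $\hat r_i\ge e(M)$. Lemma 2(a) then gives

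$$\frac{\Gamma_i(B)}{R_i(B)}\le e(M+1)-e(M)+C(\delta_0+\ell^{-1/2}).$$

This is negative for small $\delta_0$ and large $n$, so $b_i\le B$. By induction, $b_n\le B$.

*Step 4: linearization.* For $i\le n_0$ we have $|z_i|\le Cn_0$, so let $i>n_0$. By (A.4), (A.5), Hardy's inequality and $\sum_j\nu_j^2\le C\ell^2\le Cn_0$, we get $S_i(b_i)\le CX_i$.

Put $W_i=\sum_{j<i}w_j$ and $\bar D_i=W_i^{-1}\sum_{j<i}w_jD_j$. By Jensen's inequality and (A.1),

$$\sum_{j<i}(D_j-\bar D_i)^2\le\frac Ci\sum_{j,k<i}(D_j-D_k)^2\le CS_i(b_i)\le CX_i .$$

Let $s_0=b_i-\bar D_i\in I$ and $\varphi(s)=\bar F(s)\{e(s)-e(s_0)\}$. Then

$$\pi R_i(b_i)\{\bar\eta_i(b_i)-e(s_0)\}=\sum_{j<i}w_j\varphi(b_i-D_j).$$

Expand $\varphi$ about $s_0$. It vanishes there, the linear terms sum to zero by the definition of $\bar D_i$, and $\varphi'$ is Lipschitz on $I$. Therefore

$$|\bar\eta_i(b_i)-e(s_0)|\le CX_i/i .$$

Since $\hat r_i=e(\tilde a_i)$, (A.3) and (A.1) give $s_0-\tilde a_i\ge-C(\nu_i+X_i/i)$. When $b_i>b_{i-1}$, they also give $s_0-\tilde a_i\le C(\nu_i+X_i/i)$. The lemma follows because $z_i=W_i(s_0-\tilde a_i)$ and $W_i\le Ci$. □

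### A.1 Proof of Theorem 2

proof: Work on the event of lemma 2. For $T_i\le v<T_{i+1}$ put $c(v)=c_i$. On the set $\{T_i\le T<T_{i+1}\}$ put $b=b_i$ and $\xi^\circ=\tilde a_i-a$. Then, $H$-almost surely,

$$D:=g-\hat g=b-a=c(T)+\xi^\circ .$$

On the same set $\tilde a_i\le\tilde a\le\tilde a_{i+1}$, where $\tilde a_{n+1}=M$. Lemma 2(c) gives

$$\|\xi^\circ-\xi\|_2^2\le\frac{C\ell}n\sum_i(\tilde a_{i+1}-\tilde a_i)^2\le\frac{C\ell}n. \tag{A.6}$$

We apply lemma 1 to $\xi^\circ$ under $H$. For $T_i\le v<T_{i+1}$,

$$nZ(v)=n\mathbb E_Q[w(c_i-b+a);\,T\le v].$$

The sample version of the right side is $\sum_{j\le i}w_j(c_i-b_j+a_j)$, which is within $C$ of $z_i$. Lemma 2(b) controls the terms in $c_i$ and $a$. It also controls the term in $b$, because

$$b=\sum_k(b_k-b_{k-1})1(T\ge T_k)$$

has nonnegative coefficients with sum at most $B$, and the bound in lemma 2(b) holds for all $v$ and passes to left limits. Hence

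$$|nZ(v)-z_i|\le C(\sqrt{nv\ell}+\ell).$$

Lemma 2(b) further gives

$$i\le C(nv+\ell),\qquad X_i\le C\big(n_0+\sqrt{nv\ell}+n\mathbb E_H[\xi^2;T\le v]\big).$$

Also $|Z(v)|\le Cv$, since $c$ and $D$ are bounded, and $c$ can jump upward only where $b_i>b_{i-1}$. By lemma 3, the hypotheses of lemma 1 hold with

$$K(v)=C\min\Big\{v,\ \frac{n_0}n+\sqrt{\frac{v\ell}n}+\mathbb E_H[\xi^2;\,T\le v]\Big\}.$$

Use the first bound for $v\le n_0/n$ and the second elsewhere. Hardy's inequality, applied to $v\mapsto\mathbb E_H(\xi^2\mid T=v)$, gives

$$\int_0^1\frac{K(v)^2}{v^2}\,dv\le C\Big(\frac{n_0}n+\frac{\ell^2}n+\mathbb E_H\xi^4\Big).$$

Since $\ell^2\le n_0$, lemma 1 and (A.6) yield (3.1). □

## References

R. L. Brown, J. Durbin, and J. M. Evans. Techniques for testing the constancy of regression relationships over time. *Journal of the Royal Statistical Society B*, 37:149–192, 1975.

J. Buckley and I. James. Linear regression with censored data. *Biometrika*, 66:429–436, 1979.

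S. Chen. Non-parametric identification and estimation of truncated regression models. *Review of Economic Studies*, 77:127–153, 2010.

B. Efron and I. M. Johnstone. Fisher's information in terms of the hazard rate. *Annals of Statistics*, 18:38–62, 1990.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

A. Levy. A simple consistent non-parametric estimator for the regression function in a truncated sample. Working paper, North Carolina State University, 1999.

A. Lewbel and O. Linton. Nonparametric censored and truncated regression. *Econometrica*, 70:765–779, 2002.

O. Linton, E. Mammen, J. P. Nielsen, and I. Van Keilegom. Nonparametric regression with filtered data. *Bernoulli*, 17:60–87, 2011.

D. Lynden-Bell. A method of allowing for known observational selection in small samples applied to 3CR quasars. *Monthly Notices of the Royal Astronomical Society*, 155:95–118, 1971.

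B. U. Park, L. Simar, and V. Zelenyuk. Local likelihood estimation of truncated regression and its partial derivatives: theory and application. *Journal of Econometrics*, 146:185–198, 2008.

M. Pesendorfer and P. Schmidt-Dengler. Sequential estimation of dynamic discrete games: a comment. *Econometrica*, 78:833–842, 2010.

K.-L. Tsui, N. P. Jewell, and C. F. J. Wu. A nonparametric approach to the truncated regression problem. *Journal of the American Statistical Association*, 83:785–792, 1988.
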